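# The Price of Forgetting in Passive Data Collection for Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When experiments are risky, the policy that gathers data may have to be fixed before the environment is known. In discounted Markov decision processes with $S$ states, $A$ actions and a long horizon $H$, Xiao et al. (2022) showed that this costs $A^S$ episodes, up to polynomial factors. Their logging policy stores an entire randomly drawn policy, which takes $S\log_2A$ bits. We determine how far their lower bound rises when less is stored. With $b$ bits of memory, the sample complexity is essentially $A^SH^{(S\log_2A)/b}$ once $b\gg\log A+\log\log S$. In this range we find the exponent of $H$ with its sharp leading constant, and we find it up to absolute constants for every $b$. The lower bound allows a free clock, episodes of any length and an unrestricted learner. The upper bound comes from following random partial lookup tables. For mixtures of $2^b$ memoryless policies, whose memory is never rewritten, the exponent is much larger and is given by a rate–distortion function.

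## 1 Introduction

In batch reinforcement learning (RL), a learner receives trajectories from a *logging policy* and must return a near-optimal policy without further interaction. Data collection is *passive* if the logging policy, or logger, is chosen without knowledge of the transitions and does not change between episodes.

Xiao et al. (2022) asked how many episodes the best passive logger needs in a finite Markov decision process (MDP). Their answer is $A^{\min(S,H)}$, up to polynomial factors and the precise definition of the horizon. In particular, once $H$ exceeds $S$, a longer horizon has only a polynomial cost, of degree independent of $S$.

The logger behind this result draws one of the $A^S$ deterministic policies and follows it for the whole episode. Whenever it returns to a state, it recalls what it did there before. Their lower bound does not explain why such recall should matter, since its hard instance never revisits a state before absorption. Indeed, their revised paper leaves open whether a memoryless logger would do as well. This raises a quantitative question: *how much must a passive logger remember, and what is each bit of memory worth?*

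We answer this question for every memory size. For loggers with $M=2^b$ memory states, put
$$\lambda=\max\Big\{1,\ \log_A\frac{M}{\ln S}\Big\}.\tag{1}$$
We prove nonasymptotic lower and upper bounds whose leading behavior is $A^SH^{S/\lambda}$. They show that the optimal exponent of $H$ is always $\Theta(1+S/\lambda)$, and that it is $(1+o(1))S/\lambda+O(1)$ as $\lambda\to\infty$.

Two consequences point in opposite directions. A bound of the form $A^S\operatorname{poly}(S,A,H)$ requires $\Omega(S\log A)$ bits, so the memory used by Xiao et al. is optimal up to a constant factor. Yet for fixed $\zeta>0$, only $O(\log(SAH))$ bits are needed to achieve $A^{(1+\zeta)S}\operatorname{poly}(S,A,H)$.

We also determine the exponent for mixtures of few memoryless policies, the class of loggers in their paper. The comparison shows how much is gained by *rewriting* memory. With two actions, $S/2$ bits and large $S$, a rewritable memory achieves exponent at most $7$. The best mixture of $2^{S/2}$ memoryless policies has exponent about $0.22\,S$.

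## 2 Notation and Background

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S\ge4$ and $A\ge2$. The transition kernel $P$ is unknown. As in the upper bounds of Xiao et al., the reward function $r:\mathcal S\times\mathcal A\to[-1,1]$ is known, and we take rewards to be deterministic. The discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. For an initial distribution $\mu$,
$$v^\pi(\mu)=\mathbb E^\pi_\mu\sum_{t\ge0}\gamma^tr(S_t,A_t),\qquad v^*(\mu)=\sup_\pi v^\pi(\mu).$$
A *deterministic policy* is a map $x:\mathcal S\to\mathcal A$. A *memoryless policy* may randomize, but depends only on the current state. We write $T_g$ and $T_{g,a}$ for the first times $t\ge0$ at which the state $g$ and the pair $(g,a)$ occur, with $\gamma^\infty=0$. Throughout, $0<\varepsilon\le1/8$ and $0<\delta<1/4$.

Besides Hoeffding's inequality, we use two standard facts. The Chernoff bound says that a binomial variable with mean $u$ is at most $u/2$ with probability at most $e^{-u/8}$ (Mitzenmacher and Upfal, 2005, Theorem 4.5). The Bretagnolle–Huber inequality says that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-D_{\rm KL}(\mathbb P,\mathbb Q)}$ for all probability measures $\mathbb P,\mathbb Q$ and events $E$ (Lattimore and Szepesvári, 2020, Theorem 14.2).

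## 3 Batch Policy Optimization with Finite-Memory Logging

A learning algorithm maps the logged episodes to a policy $\hat\pi$, which may depend on history. We place no limit on the algorithm's time or memory.

**Definition 1** (Soundness; Xiao et al., 2022). An algorithm is *$(\varepsilon,\delta)$-sound* if, for every $P$, it satisfies $v^{\hat\pi}(\mu)>v^*(\mu)-\varepsilon$ with probability greater than $1-\delta$.

**Definition 2** (Logger with $M$ memory states). The logger keeps a variable $Z_t$ in a set of size at most $M$. Each episode begins with an independent draw of $Z_0$ from a fixed distribution. At time $t$,
$$A_t\sim\pi_t(\cdot\mid Z_t,S_t),\qquad Z_{t+1}\sim\psi_t(\cdot\mid Z_t,S_t,A_t).$$
The logger is *clock-free* if $\pi_t$ and $\psi_t$ do not depend on $t$.

Thus only the information carried from one step to the next is charged. The current state, the time and fresh random bits are free. A *mixture of $K$ memoryless policies* is a clock-free logger with $K$ memory states and $Z_t=Z_0$ for all $t$.

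**Sample complexity.** Let $N_M$ be the least $m$ such that, for every $\mu$ and $r$, some logger with $M$ memory states and some choice of $m$ episode lengths admit an $(\varepsilon,\delta)$-sound algorithm. The logger may depend on everything except $P$. With the other parameters fixed, define the *horizon exponents*
$$\underline\kappa_M=\liminf_{H\to\infty}\frac{\ln N_M}{\ln H},\qquad \overline\kappa_M=\limsup_{H\to\infty}\frac{\ln N_M}{\ln H}.$$
Define $N_K^{\rm mix}$, $\underline\kappa_K^{\rm mix}$ and $\overline\kappa_K^{\rm mix}$ in the same way for mixtures of $K$ memoryless policies.

## 4 Lower Bounds

Our first result multiplies the $A^S$ lower bound by a power of the horizon. All proofs are in the appendix. Write
$$m_0=\frac{H^2\ln(1/(4\delta))}{256\,\varepsilon^2}.$$

**Theorem 1** (Sample complexity with finite-memory logging). *Let $H\ge S$, and let the positive integers $\ell,k$ satisfy either*

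- *(a) $M\le A^\ell/2$ and $k\ell\le S-3$, or*
- *(b) $\ell\ge2$, $M\le A^{\ell-4}\ln S$ and $k\ell\le S-2\sqrt S-3$.*

*Then*
$$N_M\ \ge\ \frac{m_0}{2}\,A^{S-2}\left(\frac{H}{6000\,\ell^3S^3\ln(AH)}\right)^{k}.$$
*In case (a), a clock-free logger needs at least $m_0A^{S-2}\big(H/(4\ell S)\big)^k$ episodes.*

The hard instance is a combination lock with $k$ chambers of $\ell$ states each. Every state has one correct action, and the process circulates in each chamber for a long random time. The chambers are too large for the logger to remember their correct actions, so it gets through only if it is released unusually early from each of them.

Taking $M=\ell=1$ answers the question about memoryless logging in the negative. More generally, no sublinear amount of memory is enough.

**Corollary 1** (A bounded exponent requires linear memory). *With $\lambda$ as in (1),*
$$\underline\kappa_M\ge\max\Big\{2,\ 1+\frac{S-2\sqrt S-3}{\lambda+5}\Big\}.$$
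*In particular, keeping the exponent bounded as $S\to\infty$ requires $\log M=\Omega(S\log A)$.*

For mixtures, a much stronger bound holds. The function
$$I(\beta)=\ln A+(1-\beta)\ln(1-\beta)+\beta\ln\frac{\beta}{A-1}$$
decreases from $\ln A$ to $0$ on $[0,1-1/A]$. Put $R_0=I(1/A)=(1-2/A)\ln(A-1)$ and
$$D(R)=\begin{cases}1-R/\ln(A-1),&0\le R<R_0,\\ 2I^{-1}(R),&R_0\le R\le\ln A.\end{cases}$$
The first case is empty when $A=2$. The function $D$ decreases continuously from $1$ to $0$. It is the distortion–rate function of a uniform $A$-ary source when an erasure costs one and an error costs two.

**Theorem 2** (Sample complexity with mixtures). *If $H\ge S$, $k=S-3$ and $1\le K\le A^k$, then*
$$N_K^{\rm mix}\ge m_0\,(H/S)^{\,kD(k^{-1}\ln K)}.$$

For fixed $A$, a mixture of $e^{o(S)}$ policies therefore has exponent at least $(1-o(1))S$.

## 5 Upper Bounds

We now describe a logger that essentially attains Theorem 1. A *table* is a map $c:\mathcal S\to\mathcal A\cup\{\bot\}$, where $\bot$ denotes a blank entry. The *table logger* has a fixed list of tables. It holds one table at a time and begins each episode with the all-blank table. In state $s$, while holding $c$, it acts as follows.

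- If $c(s)\ne\bot$, it plays $c(s)$ and keeps $c$.
- If $c(s)=\bot$, it plays a uniformly random action and replaces $c$ by an independent uniform draw from the list.

Call a list *$\ell$-rich* if the following holds for every $B\subset\mathcal S$ with $|B|<\ell$, every $x:B\to\mathcal A$ and every $y\notin B$: at least a fraction $A^{-|B|}/(2e\ell)$ of its tables agree with $x$ on $B$ and are blank at $y$.

For learning we use a plug-in algorithm. From each episode it keeps the first transition out of each state-action pair. It forms the empirical kernel $\hat P$, with arbitrary distributions at unseen pairs, and returns a deterministic optimal policy for $(\hat P,r)$.

**Theorem 3.** *Let $\ell$ be a positive integer with $\ell=1$ or $M\ge24\ell^2A^\ell\ln S$. There is a table logger with $M$ memory states for which the plug-in algorithm is $(\varepsilon,\delta)$-sound using*
$$O\!\left(A^S(12\ell H)^{\lceil(S-1)/\ell\rceil}\cdot\frac{SH^4\big(S+\ln(SA/\delta)\big)}{\varepsilon^2}\right)$$
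*episodes of length $O(SH\ln(\ell AH/\varepsilon))$. The logger is clock-free and does not depend on $\gamma,\mu,r,\varepsilon$ or $\delta$.*

**Corollary 2** (The memory–sample trade-off). *Uniformly in $S$, $A$ and $M$, both $\underline\kappa_M$ and $\overline\kappa_M$ are $\Theta(1+S/\lambda)$, and both are*
$$\frac S\lambda+O\!\left(1+\frac{S\ln(2\lambda)}{\lambda^2}\right).$$

**Remark 1.** For $0<\zeta\le1$, take $\ell=\min\{S,\lceil\zeta^{-1}\log_A(12SH)\rceil\}$. Then $(12\ell H)^{\lceil(S-1)/\ell\rceil}\le12SH\,A^{\zeta S}$. Hence $O(\zeta^{-1}\log(SAH))$ bits suffice to come within $A^{\zeta S}$, and polynomial factors, of the full mixture.

A general MDP has no chambers, and the table logger does not look for any. The analysis instead sorts the states by how well the logger, started there, competes with a target policy. It shows that this relative performance loses only one factor of $H$ per $\ell$ consecutive states in the order.

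The bound for mixtures is also attained.

**Theorem 4.** *Fix $A$ and $0<R<\ln A$, and let $K=\lfloor e^{RS}\rfloor$. As $S\to\infty$, both $\underline\kappa_K^{\rm mix}$ and $\overline\kappa_K^{\rm mix}$ are $(D(R)+o(1))S$.*

## 6 Related Work

The closest work is that of Xiao et al. (2022). We take from it the design problem, the two-point testing argument, and the route from a ratio bound to a plug-in guarantee. Their lower bound treats all mixtures alike and stops growing with the horizon at $A^{S-1}$. Their upper bound concerns the full mixture. Theorems 1–4 describe the range between no memory and that mixture. Combination locks go back to Whitehead (1991), and self-looping states are used for lower bounds by Azar et al. (2013).

Persistence has long been regarded as useful for exploration. Our tables are options in the sense of Sutton et al. (1999), and Dabney et al. (2020) advocate exploring with randomly drawn options. Liu and Brunskill (2018) give structural conditions under which uniform exploration is efficient. Mutti et al. (2022) show that history dependence helps to maximize the state entropy of a single trajectory. These works do not give a minimax trade-off between memory and episodes over unknown MDPs.

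A different literature limits the memory of the *learner* (Hellman and Cover, 1970; Raz, 2016). Our learner sees and stores every transition, so the loss comes entirely from what is collected. Jajoo (2026) and Luo et al. (2026) show that particular history-dependent loggers make policy evaluation exponentially hard under partial observability. Here the state is observed and the logger is chosen optimally. Douglas et al. (2026) study logging design for importance-weighted policy evaluation.

Several of our tools are classical. Lemmas 1 and 3 adapt the random construction and the restriction argument for $k$-independent families (Kleitman and Spencer, 1973). Proposition 1 uses Doob's $h$-transform. The covering step in Theorem 4 is standard in rate–distortion theory (Berger, 1971).

## 7 Conclusion

The cost of passive data collection levels off at $A^S$, up to polynomial factors, only if the logger can store a constant fraction of a policy. With less memory, the horizon enters with exponent about $S/\lambda$. A clock does not change this leading behavior, while forbidding memory updates changes it greatly.

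Two gaps remain. Theorems 1 and 3 differ by polynomial factors in $S$ and logarithmic factors inside the base of the exponential, which matter when $H$ is only moderately larger than $S$. Their values of $\ell$ also differ by an additive $O(\log(2\lambda))$, so we do not determine the exact exponent for each individual $M$.

# Appendix

## A Absolute Bounds on Hitting Ratios

Say that a logger has *coverage $C$* if
$$\mathbb E^x_\mu\gamma^{T_g}\le C\,\mathbb E^{\rm log}_\mu\gamma^{T_{g,a}}$$
for all $P$, $\mu$, deterministic policies $x$ and pairs $(g,a)$. We first show that short rich lists exist, and then that richness gives coverage.

**Lemma 1.** *If $\ell=1$ or $M\ge24\ell^2A^\ell\ln S$, some table logger with $M$ memory states has an $\ell$-rich list.*

*Proof.* For $\ell=1$, use only the all-blank table. Otherwise reserve one memory state for that table and draw a list of $M-1\ge23\ell^2A^\ell\ln S$ tables. Let each entry independently be blank with probability $1/\ell$, and a uniform action otherwise. A table meets a given requirement $(B,x,y)$ with probability
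$$\ell^{-1}(1-1/\ell)^{|B|}A^{-|B|}\ge A^{-|B|}/(e\ell).$$
By the Chernoff bound, the list violates richness at $(B,x,y)$ with probability at most $\exp(-(M-1)A^{1-\ell}/(8e\ell))<S^{-A\ell}$. There are at most $S\sum_{j<\ell}(SA)^j\le(SA)^\ell\le S^{A\ell}$ requirements, so some list meets them all. ∎

**Proposition 1.** *A table logger with an $\ell$-rich list has coverage $A^S(12\ell H)^{\lceil(S-1)/\ell\rceil}$.*

*Proof.* Fix $P,x,g,a$ and put
$$f(s)=\mathbb E^x_s\gamma^{T_g},\qquad h(s)=\mathbb E^{\rm log}_s\gamma^{T_{g,a}}.$$
On $V=\{s:f(s)>0\}$, define $\phi=\min\{1,Ah/f\}$. Since $h(g)\ge1/A$, we have $\phi(g)=1$. It suffices to show that $\phi\ge A^{1-S}(12\ell H)^{-\lceil(S-1)/\ell\rceil}$ on $V$.

Let $(X_t)$ be the Markov chain on $V$ that stops at $g$ and otherwise has transitions
$$\tilde P(s,s')=\gamma P(s'\mid s,x(s))\,f(s')/f(s).$$
The rows sum to one by the first-step equation for $f$. A path $s_0,\dots,s_t$ that avoids $g$ before time $t$ has probability
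$$\tilde{\mathbb P}_{s_0}(\text{path})=\gamma^t\,\mathbb P^x_{s_0}(\text{path})\,f(s_t)/f(s_0).\tag{2}$$
In particular $\tilde{\mathbb P}_s(X_t=s)\le\gamma^t$ for $s\ne g$. Hence, from any starting point, each $s\ne g$ is visited at most $H$ times in expectation, and $g$ is reached almost surely.

*Step 1: crossing a small set.* Let $B\subseteq V\setminus\{g\}$ have $|B|<\ell$, and let $\sigma_B=\min\{t\ge1:X_t\notin B\}$. We claim that, for $s\in V\setminus\{g\}$,
$$\phi(s)\ge\frac{A^{-|B|-1}}{2e\ell}\,\tilde{\mathbb E}_s\,\phi(X_{\sigma_B}).\tag{3}$$
Consider a path of length $t\ge1$ from $s$ whose intermediate states lie in $B$ and whose endpoint $y$ lies in $V\setminus B$. With probability at least $A^{-|B|-1}/(2e\ell)$, the logger first plays $x(s)$ and draws a table that agrees with $x$ on $B$ and is blank at $y$. It then traverses the path with probability $\mathbb P^x_s(\text{path})$. At $y$ it meets a blank, so its future is distributed as a new episode from $y$. Different paths give disjoint events, and therefore
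$$h(s)\ge\frac{A^{-|B|-1}}{2e\ell}\sum_{\text{paths}}\gamma^t\,\mathbb P^x_s(\text{path})\,h(y).$$
Multiply by $A/f(s)$, and use $Ah(y)\ge f(y)\phi(y)$ and (2). This bounds $Ah(s)/f(s)$ below by the right side of (3). That side is at most one, so (3) follows.

*Step 2: sorting the states.* List $V$ as $y_0=g,y_1,\dots,y_d$ in nonincreasing order of $\phi$. Put $V_j=\{y_j,\dots,y_d\}$ and $\Phi_j=\sum_{s\in V_j}\phi(s)$. For $0\le i<j\le d$ with $j-i\le\ell$, let
$$U=\{y_0,\dots,y_i\},\qquad B=\{y_{i+1},\dots,y_{j-1}\}.$$
Start the chain at $y_j$. After its last visit to $V_j$, its first state outside $B$ lies in $U$. A union bound over times, the Markov property and the bound on expected visits give
$$1\le\sum_{t\ge0}\sum_{s\in V_j}\tilde{\mathbb P}_{y_j}(X_t=s)\,\tilde{\mathbb P}_s(X_{\sigma_B}\in U)\le H\sum_{s\in V_j}\tilde{\mathbb P}_s(X_{\sigma_B}\in U).$$
Since $\phi\ge\phi(y_i)$ on $U$, summing (3) over $s\in V_j$ yields
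$$\phi(y_i)\le2e\ell HA^{j-i}\Phi_j.$$
Apply this inequality to each of $i,\dots,j-1$ with the same $j$. As $A\ge2$,
$$\Phi_i\le\big(1+4e\ell HA^{j-i}\big)\Phi_j\le12\ell HA^{j-i}\Phi_j.$$
Going from $0$ to $d$ in steps of at most $\ell$, we obtain
$$1\le\Phi_0\le A^d(12\ell H)^{\lceil d/\ell\rceil}\phi(y_d).$$
The result follows because $y_d$ minimizes $\phi$ and $d\le S-1$. ∎

For mixtures we need a bound that measures how close a memoryless policy is to the target.

**Proposition 2.** *Let $\pi$ be memoryless, let $x$ be deterministic, and suppose $q_s=\pi(x(s)\mid s)>0$ for all $s$. Then*
$$\mathbb E^x_\mu\gamma^{T_g}\le\mathbb E^\pi_\mu\gamma^{T_g}\cdot\prod_s\Big(1+H\frac{1-q_s}{q_s}\Big).$$

*Proof.* Weight each path ending at its first visit to $g$ by $\gamma^{\text{length}}$ times its probability under $x$ and $\mu$. The total weight is $\mathbb E^x_\mu\gamma^{T_g}$. If we multiply by $q_s$ for every step taken from every state $s$, the total becomes at most $\mathbb E^\pi_\mu\gamma^{T_g}$.

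Insert these factors for one state $s\ne g$ at a time. A path through $s$ splits uniquely into an initial part ending at its first visit to $s$, some number of excursions from $s$ back to $s$, and a final part. Let $\omega\le\gamma$ be the current total weight of single excursions that avoid $g$. Summing the geometric series shows that the weight of paths through $s$ is multiplied by
$$\frac{q_s(1-\omega)}{1-q_s\omega}=\Big(1+\frac{1-q_s}{q_s(1-\omega)}\Big)^{-1}\ge\Big(1+H\frac{1-q_s}{q_s}\Big)^{-1}.$$
Other paths are unaffected. Multiplying over $s$ proves the claim. ∎

## B Lower Bound Proofs

**The locks.** Fix an initial state $s_0$ and two absorbing states $\oplus,\ominus$ with rewards $+1,-1$. All other rewards are zero. Thus $\mu$ and $r$ are fixed before the logger is chosen. Put $n=S-2$ and $p=S/H\le1$, and take $\ell\ge1$, $k\ge0$ with $k\ell\le n-1$.

The lock has positions $0,\dots,n-1$. For $1\le j\le k$, *chamber $j$* consists of positions $(j-1)\ell+1,\dots,j\ell$. The *position process* $Y_t$ starts at $0$ and advances by one at each step, except at the last position of a chamber. There it advances with probability $p$, and otherwise jumps to a uniform position of the same chamber. Let $\tau$ be the time at which it reaches $n$.

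A *labelling* assigns the non-absorbing states $s_0,\dots,s_{n-1}$ bijectively to the positions, and assigns a *key* $a_i\in\mathcal A$ to each position. It defines two MDPs $P_+$ and $P_-$:

- Playing $a_i$ at $s_i$ moves the state according to the position process.
- Any other action leads to $\oplus$ or $\ominus$ with equal probabilities.
- A move to position $n$ *opens the lock*. In $P_\pm$, it leads to $\oplus$ with probability $(1\pm\Delta)/2$ and to $\ominus$ otherwise, where $\Delta=8\varepsilon/H\le1/2$.

To compute the probability of opening, we may feed $s_{Y_0},s_{Y_1},\dots$ to a policy regardless of its actions. The lock opens exactly when the policy plays the key at every time $t<\tau$.

**Lemma 2.** *If a logger opens some lock with probability at most $q>0$ in an infinite episode, then every $(\varepsilon,\delta)$-sound algorithm using it needs at least $m_0/q$ episodes.*

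*Proof.* A chamber takes an expected $1/p$ passes of at most $\ell$ steps each. Hence $\mathbb E\tau\le n/p\le H$, and Jensen's inequality gives $\omega^*:=\mathbb E\gamma^\tau\ge\gamma^H\ge1/4$.

For any policy $\pi$, let $\omega(\pi)=\mathbb E^\pi[\gamma^\tau\mathbb I\{\text{the lock opens}\}]$. This number is the same in both MDPs. It lies in $[0,\omega^*]$, and both endpoints are attainable. The value of $\pi$ in $P_\pm$ is $\pm\Delta H\omega(\pi)$.

Let $E=\{\omega(\hat\pi)\le\omega^*/2\}$. The algorithm loses at least $\Delta H/8=\varepsilon$ on $E$ in $P_+$, and on $E^c$ in $P_-$. Soundness therefore implies $\mathbb P_+(E)+\mathbb P_-(E^c)<2\delta$.

Reveal to the algorithm which of the $m$ episodes opened the lock. The two data distributions then differ only in the outcomes of opening moves. By the chain rule and data processing,
$$D_{\rm KL}(\mathbb P_+,\mathbb P_-)\le mq\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le4mq\Delta^2.$$
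The Bretagnolle–Huber inequality gives $4mq\Delta^2\ge\ln(1/(4\delta))$, which is the claim. ∎

A *pattern* on $W\subseteq\mathcal S$ is a sequence of $\ell$ state-action pairs whose states are distinct elements of $W$. It is *hard at time $t$* if, for every memory state $z$, it contains a pair $(s,a)$ with $\pi_t(a\mid z,s)\le1/2$.

**Lemma 3.** *Fix $t$. In case (a) of Theorem 1, at least half of the patterns on $W$ are hard if $|W|\ge\ell$. In case (b), at least a fraction $1/(8\sqrt S)$ are hard if $|W|\ge\ell+2\sqrt S$.*

*Proof.* Let $c_z(s)$ be a most likely action under $\pi_t(\cdot\mid z,s)$. A pattern that disagrees somewhere with each $c_z$ is hard. Draw a pattern uniformly. In case (a), it agrees with some $c_z$ with probability at most $MA^{-\ell}\le1/2$.

In case (b), put $d=\lfloor\frac12\log_AS\rfloor$. The expected number of $z$ for which $c_z$ agrees with the first $\ell-2$ pairs is
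$$MA^{2-\ell}\le\frac{\ln S}{A^2}\le\frac{\ln S}{4\ln A}\le\frac{d+1}2.$$
By Markov's inequality, with probability at least $1/2$ there are at most $d$ such $z$. In that event, their values $c_z(s)$ partition the $w\ge2\sqrt S$ unused states of $W$ into at most $A^d\le\sqrt S$ classes. By Cauchy–Schwarz, the last two states of the pattern fall in the same class with probability at least
$$\frac{w/\sqrt S-1}{w-1}\ge\frac1{2\sqrt S}.$$
Independently, their actions differ with probability at least $1/2$. When all three events occur, no $c_z$ agrees with the pattern. ∎

**Proof of Theorem 1.** We label the chambers in order. When chamber $j$ is labelled, $S-3-(j-1)\ell$ states are available, so Lemma 3 applies.

We use one observation throughout. Suppose the process jumps within a chamber, landing at time $t$, and the chamber's pattern is hard at $t$. The landing position is uniform and independent of $Z_t$. The logger therefore plays a wrong action at time $t$ with conditional probability at least $1/(2\ell)$.

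*Clock-free loggers in case (a).* Here hardness does not depend on time. Label all positions in order, conditioning on the logger having passed the part already labelled. If that event has probability zero, any completion will do. At a position outside the chambers, choose a key with conditional probability at most $1/A$.

For a chamber, the conditional probability of playing all $\ell$ keys on the first pass averages to $A^{-\ell}$ over patterns. So some hard pattern makes it at most $2A^{-\ell}$. After a correct first pass, the observation bounds the probability of getting through by $p\sum_{i\ge0}(1-1/(2\ell))^i=2\ell p$. The lock thus opens with probability at most $A^{-n}(4\ell p)^k$, and Lemma 2 gives the last claim of the theorem.

*General loggers.* A pattern may now be hard only at some times, so we give each chamber its own time window. Put
$$\rho=\frac1{8\sqrt S},\qquad J=\Big\lceil\frac{4\ell^2S\ln(AH)}{\rho}\Big\rceil,\qquad L=(\ell+2)J\le\frac{15\ell^3S\ln(AH)}\rho.$$
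Window $j$ consists of the times $(j-1)L+1,\dots,jL$. Split it into $J$ segments of $\ell+2$ consecutive times, and call the last time of each segment a *checkpoint*.

A pattern is *good for $j$* if it is hard at $\rho J/2$ or more checkpoints of window $j$. By Lemma 3, a uniform pattern on the available states is hard at an expected fraction at least $\rho$ of these checkpoints. It is therefore good with probability at least $\rho/2$.

Draw a random labelling by choosing each chamber's pattern uniformly among the good ones on the available states. Choose all remaining states and keys uniformly. This distribution has density at most $(2/\rho)^k$ with respect to the uniform labelling.

Let $\tau_j=\min\{t:Y_t>j\ell\}$, so that $\tau_0=1$. We split the event of opening according to $F=\{\tau_k\le kL\}$.

*Opening early.* Attach to each time an independent coin with success probability $p$, to be consulted at the last position of a chamber. The event $F$ requires $k$ successes among $kL$ coins, so
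$$\mathbb P(F)\le\binom{kL}kp^k\le(eLp)^k.$$
Fix the state labels and the path of $Y$. The law of the logger's actions along this path does not depend on the keys. Since $Y$ visits all $n$ positions, any action sequence is correct for at most one of the $A^n$ key vectors. Under the uniform labelling, the lock therefore opens on $F$ with probability at most $A^{-n}\mathbb P(F)$. By the density bound, some labelling in which every chamber is good satisfies
$$\mathbb P(\text{open},F)\le A^{-n}(2eLp/\rho)^k.\tag{4}$$
Fix this labelling.

*Opening late.* On $F^c$, let $j\ge1$ be the first index with $\tau_j>jL$. Then $\tau_{j-1}\le(j-1)L+1$, so $Y$ is in chamber $j$ throughout window $j$. We bound the probability that this happens without a wrong action, given any history that is in the chamber at the start of the window. Setting $p=0$ within the window only increases the probability of each path that stays in the chamber, so we may do so.

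Number the chamber's positions $1,\dots,\ell$, and consider a segment $u,\dots,u+\ell+1$ at whose checkpoint the pattern is hard. From position $i$ at time $u$, the process reaches position $\ell$ at time $u+\ell-i$. With probability $1/\ell$ it then jumps to $\ell+1-i$, in which case it is at position $\ell$ at time $u+\ell$. Its next jump lands at the checkpoint.

By the observation, the segment contains a wrong action with probability at least $1/(2\ell^2)$, whatever happened before it. There are at least $\rho J/2$ such segments in the window. Summing over $j$,
$$\mathbb P(\text{open},F^c)\le k\,e^{-\rho J/(4\ell^2)}\le k(AH)^{-S}\le A^{-n}p^k.\tag{5}$$

By (4) and (5), the lock opens with probability at most $2A^{-n}(2eLp/\rho)^k$. Finally,
$$\frac{2eLp}\rho\le\frac{1920e\,\ell^3S^3\ln(AH)}H\le\frac{6000\,\ell^3S^3\ln(AH)}H,$$
and Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** Lemma 2 with $k=0$ and $q=1$ gives $\underline\kappa_M\ge2$. Take $\ell=\lceil\lambda\rceil+4\le\lambda+5$ and $k=\lfloor(S-2\sqrt S-3)/\ell\rfloor$. If $k\ge1$, Theorem 1(b) gives $\underline\kappa_M\ge k+2$, which implies the claim. If $k\le0$, the maximum in the claim equals $2$. ∎

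**Proof of Theorem 2.** Use a lock with $\ell=1$ and $k=S-3$, fixed state labels, and independent uniform keys. The case $p=1$ follows from Lemma 2 with $q=1$, so assume $p<1$. A memoryless policy that plays a chamber's key with probability $q$ passes that chamber with probability
$$\frac{pq}{1-(1-p)q}\le\min\Big\{1,\ \frac{pq}{1-q}\Big\}.\tag{6}$$

For chamber $i$ and mixture component $j$, fix a most likely action, with probability $q^*$. Define $\alpha_{ij}\in[0,1]$ by letting $p^{-\alpha_{ij}}$ be the odds $q^*/(1-q^*)$ clipped to $[1,1/p]$. Every other action has odds at most $\min\{1,(1-q^*)/q^*\}\le p^{\alpha_{ij}}$.

Let $\xi_{ij}=1$ if the key is the fixed most likely action, and $\xi_{ij}=-1$ otherwise. Then (6) is at most $p^{1-\alpha_{ij}\xi_{ij}}$. With $G_j=\sum_i\alpha_{ij}\xi_{ij}$, the mixture opens the lock with probability at most $p^{k-\max_jG_j}$.

Each $\xi_{ij}$ has log moment generating function
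$$\Lambda(\theta)=\ln\frac{e^\theta+(A-1)e^{-\theta}}A.$$
This function is convex, vanishes at $0$ and at $\ln(A-1)$, and is nonnegative for $\theta\ge\ln(A-1)$. For any such $\theta>0$, we therefore have $\Lambda(\alpha_{ij}\theta)\le\Lambda(\theta)$. Put $R=k^{-1}\ln K$. Jensen's inequality and independence of the keys give
$$\mathbb E\max_jG_j\le\frac1\theta\ln\sum_j\mathbb Ee^{\theta G_j}\le k\,\frac{R+\Lambda(\theta)}\theta.$$

If $R<R_0$, choose $\theta=\ln(A-1)$. Otherwise write $R=I(\beta)$ with $\beta\le1/A$, and choose $e^{2\theta}=(A-1)(1-\beta)/\beta$. Then $\theta\ge\ln(A-1)$ and $\Lambda(\theta)=\theta(1-2\beta)-I(\beta)$. The endpoint choices $\theta=0$ and $\theta=\infty$ are understood as limits.

In either case $\mathbb E\max_jG_j\le k(1-D(R))$. Some choice of keys thus has opening probability at most $p^{kD(R)}$, and Lemma 2 applies. ∎

## C Upper Bound Proofs

It remains to turn coverage into a learning guarantee.

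**Lemma 4.** *Suppose the logger has coverage $C$. Put $\eta=\varepsilon/(16SH^2)$ and $\iota=S+\ln(2SA/\delta)$. The plug-in algorithm is $(\varepsilon,\delta)$-sound given $m\ge1152\,CSH^4\iota/\varepsilon^2$ episodes of length $\lceil H\ln(2C/\eta)\rceil$.*

*Proof.* Let $u(s)=\max_x\mathbb E^x_\mu\gamma^{T_s}$. Fix a pair $(s,a)$ with $u(s)\ge\eta$, and let $q$ be the probability that an episode visits it. Visits after the end of the episode contribute at most $\eta/(2C)$ to $\mathbb E^{\rm log}_\mu\gamma^{T_{s,a}}$. Hence $q\ge u(s)/(2C)$.

The number $N$ of episodes that visit $(s,a)$ is binomial with mean $mq$. By the Markov property at first visits, the retained next states are, given $N$, independent draws from $P(\cdot\mid s,a)$. For $N\ge1$, Hoeffding's inequality and a union bound over sign vectors show that the $\ell_1$ estimation error exceeds $\sqrt{2\iota/N}$ with probability at most $2^Se^{-\iota}$. If $mq\ge8\iota$, then $N\ge mq/2$ except with probability $e^{-\iota}$. If $mq<8\iota$, we bound the error by $2$.

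A union bound now shows that, with probability greater than $1-\delta$, all pairs with $u(s)\ge\eta$ satisfy
$$\|\hat P(\cdot\mid s,a)-P(\cdot\mid s,a)\|_1\le6\sqrt{\frac{\iota}{mq}}\le6\sqrt{\frac{2C\iota}{m\,u(s)}}.$$

Work on this event. For a deterministic $x$, let $\nu(s)=\sum_t\gamma^t\mathbb P^x_\mu(S_t=s)$. Then $\nu(s)\le Hu(s)$ and $\sum_s\nu(s)=H$. Let $\hat v^x$ be the value under $\hat P$. Subtracting the two Bellman equations and using $\|\hat v^x\|_\infty\le H$, we get
$$\begin{aligned}|v^x(\mu)-\hat v^x(\mu)|&\le H\sum_s\nu(s)\,\|\hat P(\cdot\mid s,x(s))-P(\cdot\mid s,x(s))\|_1\\&\le2SH^2\eta+6H\sqrt{\frac{2C\iota}m}\sum_s\sqrt{H\nu(s)}\\&\le\frac\varepsilon8+6H^2\sqrt{\frac{2CS\iota}m}\ \le\ \frac{3\varepsilon}8.\end{aligned}$$
Apply this to $\hat\pi$ and to a deterministic optimal policy for $P$. The loss of $\hat\pi$ is at most $3\varepsilon/4$. ∎

**Proof of Theorem 3.** Combine Lemma 1, Proposition 1 and Lemma 4. ∎

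**Proof of Corollary 2.** Take $\ell=\max\{1,\lfloor\lambda-2\log_2\lambda-5\rfloor\}$. If $\ell>1$, then $24\ell^2A^\ell\le A^\lambda=M/\ln S$, so Theorem 3 applies in every case. It gives
$$\overline\kappa_M\le\Big\lceil\frac{S-1}\ell\Big\rceil+4\le\frac S{\max\{1,\ \lambda-2\log_2\lambda-6\}}+5.$$
This is $O(1+S/\lambda)$, and it is at most $S/\lambda+O(1+S\ln(2\lambda)/\lambda^2)$.

In the other direction, Corollary 1 gives $\underline\kappa_M=\Omega(1+S/\lambda)$. Since $2\sqrt S/\lambda\le1+S/\lambda^2$, it also gives $\underline\kappa_M\ge S/\lambda-O(1+S/\lambda^2)$. ∎

**Proof of Theorem 4.** The lower bound follows from Theorem 2 and the continuity of $D$.

For the upper bound, fix $0<R'<R$. Set $(\varphi,\beta)=(1,I^{-1}(R'))$ if $R'\ge R_0$, and $(\varphi,\beta)=(R'/R_0,1/A)$ otherwise. In both cases,
$$\varphi I(\beta)=R',\qquad1-\varphi+2\beta\varphi=D(R').$$
Take a set $W$ of $w=\lfloor\varphi S\rfloor$ states. By Stirling's formula, a Hamming ball of radius $\beta w$ occupies a fraction $\upsilon=e^{-wI(\beta)+o(w)}$ of $\mathcal A^W$. Draw $\lceil2w\ln A/\upsilon\rceil$ independent uniform centers. The expected number of uncovered points is at most $A^{-w}<1$. Hence, for large $S$, some $e^{R'S+o(S)}\le K$ balls cover $\mathcal A^W$.

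For each center $c$, define a memoryless policy $\pi_c$ that is uniform outside $W$. At $s\in W$, it plays $c(s)$ with probability $1-1/H$ and a uniform action otherwise. The logger is the uniform mixture of these policies.

Given $x$, choose a center within distance $\beta w$ of $x|_W$. The factor for state $s$ in Proposition 2 is at most $AH$ outside $W$, at most $3$ where $c(s)=x(s)$, and at most $AH^2$ where $c(s)\ne x(s)$. The product is thus at most
$$(2A)^SH^{S-w+2\beta w}\le(2A)^SH^{SD(R')+1}.$$
This component is selected with probability at least $1/K$, and on reaching $g$ it plays each action with probability at least $1/(AH)$. The mixture therefore has coverage $KA(2A)^SH^{SD(R')+2}$.

Lemma 4 gives $\overline\kappa_K^{\rm mix}\le SD(R')+6$ for all large $S$. Divide by $S$, let $S\to\infty$, and then let $R'\uparrow R$. ∎
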